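# Efficient estimation of large linear, non-gaussian causal models with overlapping latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear, non-gaussian acyclic model with latent confounders is determined, up to finitely many alternatives, by an overcomplete ICA basis. Hoyer, Shimizu and Kerminen (2006) left open how to estimate this basis in high dimensions when the number of latent variables and the disturbance distributions are unknown. They suggested that the task should be easier when each latent variable has few children. We prove a strong form of this suggestion, which allows the latent variables to overlap and to connect the whole network. With $d$ observed variables, our algorithm finds the number of latent variables, and every basis vector to accuracy $\varepsilon$, from $\tilde O(d/\varepsilon^2+d\beta^2)$ samples, where $\beta$ bounds the summed direct effects of a variable. Under a mild condition the second term disappears, and the bound is then optimal up to logarithmic factors. The running time is a polynomial of absolute degree. The disturbances may have any non-gaussian distributions with exponential tails, and the graph among the observed variables need not be sparse or faithful. The degree of confounding and of non-gaussianity enters only the constant and logarithmic factors, whereas in earlier guarantees it entered the exponent of $d$.

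## 1 Introduction

Hidden common causes are the main obstacle to learning causal effects without experiments. In linear models, non-gaussianity removes much of this obstacle. Shimizu et al. (2006) showed that a linear, non-gaussian acyclic model (LiNGAM) without hidden variables is identifiable. Hoyer, Shimizu and Kerminen (2006) showed that with hidden variables only finitely many causal models remain, and that they can be read off an overcomplete independent component analysis (ICA) basis.

The latter paper names the estimation of this basis as its main open problem, and proposes a way forward called *local overcompleteness*. If each hidden variable has few children, the data should split into small independent subspaces, and overcomplete ICA would be needed only inside each of them. As it stands, this requires the hidden variables to form small disjoint clusters. Suppose instead that $h_i$ has the two children $x_i$ and $x_{i+1}$, for $i=1,\dots,d-1$. By the Darmois–Skitovich theorem, the data then has no proper independent subspace at all.

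Later work has clarified what the basis determines (Salehkaleybar et al., 2020; Dai et al., 2026). It has also produced methods which avoid ICA, by excluding confounded parent–child pairs (Wang and Drton, 2023) or by working recursively with higher-order cumulants (Schkoda et al., 2024; Cai and Hara, 2026). To our knowledge, the best finite-sample guarantees for the whole basis still come from general tensor methods (Goyal et al., 2014; Ma et al., 2016). Their cost is $d^{C}$, where the exponent grows with the overcompleteness, with the similarity of the basis vectors, and with the order of the cumulants that must be used. Implicit tensor methods avoid such exponents, but need non-negative weights (Liu and Li, 2022; Diakonikolas and Kane, 2024), and cumulants can have either sign. Guarantees from a good initial point assume incoherent basis vectors and non-zero kurtosis (Anandkumar et al., 2014). Even for square ICA with non-zero kurtosis, there is evidence that efficient algorithms need about $d^2$ samples (Auddy and Yuan, 2023).

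Here we show that latent variable LiNGAM models can be estimated efficiently from about $d$ samples. Small subspaces do exist, although they are not independent. From any one-dimensional projection of the data we can compute a subspace of bounded dimension which nearly contains every basis vector contributing noticeably to that projection. We solve the overcomplete problem inside this subspace, and use the vectors found as new projections. The causal structure supplies the starting points.

Sections 2 and 3 define the models and state the results. Section 4 gives the algorithms and proofs, and Section 5 gives lower bounds. Open questions and conclusions follow in Sections 6 and 7.

## 2 Linear causal models

We observe $n$ independent copies of a vector $\mathbf x\in\mathbb R^d$, $d\ge2$, generated by

$$\mathbf x=\mathbf B\mathbf x+\boldsymbol\Gamma\mathbf h+\mathbf e+\mathbf c .$$

The model is *canonical* in the sense of Hoyer et al. (2006):

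1. The matrix $\mathbf B=(b_{ij})$ is strictly lower triangular in some unknown causal order.
2. Every column of $\boldsymbol\Gamma$ has at least two non-zero entries, and no two columns are proportional.
3. The $m$ *sources* $\mathbf s=(\mathbf e,\mathbf h)$ are independent and non-gaussian, with zero mean and unit variance.

Thus each $x_i$ is measured in units of its own disturbance. These units serve only to state the assumptions. The algorithms accept data in any units.

We call a source *$\delta$-regular*, for $0<\delta<1$, if $E\exp(\delta|s|)\le2$ and its distribution function is at supremum distance at least $\delta$ from the standard gaussian one. Every standardized non-gaussian law with exponential tails is $\delta$-regular for some $\delta$. Its first thousand cumulants beyond the variance may all vanish.

We may take $\mathbf c=0$ by passing to differences $(\mathbf x-\mathbf x')/\sqrt2$ of data vectors. By Cramér's theorem and compactness, this only replaces $\delta$ by a smaller constant. Then

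$$\mathbf x=\mathbf A\mathbf s,\qquad \mathbf A=(\mathbf I-\mathbf B)^{-1}[\,\mathbf I\ \ \boldsymbol\Gamma\,].$$

Let $\mathbf a_1,\dots,\mathbf a_m$ be the columns of $\mathbf A$, and let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf x$.

An algorithm *recovers the basis to accuracy $\varepsilon$* if, with probability at least $0.99$, it returns exactly $m$ vectors $\hat{\mathbf a}_l$ which can be numbered so that the lines through $\boldsymbol\Sigma^{-1/2}\hat{\mathbf a}_l$ and $\boldsymbol\Sigma^{-1/2}\mathbf a_l$ meet at an angle of at most $\varepsilon$. It is told neither $m$ nor the source distributions. We always take $0<\varepsilon<1/2$.

An algorithm is *efficient* if it uses at most $Cn^{c_0}$ arithmetic operations, where $c_0$ is an absolute constant and $C$ may depend on the constants defining the model class. Eigenvalue problems and convex programs need only be solved approximately, since our inequalities leave room for this.

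## 3 Local models

We call a canonical model *$k$-local* if the following hold:

1. Each hidden variable has at most $k$ children, and each observed variable has at most $k$ hidden parents.
2. The non-zero entries of $\boldsymbol\Gamma$ have absolute values between $1/k$ and $k$.
3. The lines through any two columns of $\boldsymbol\Gamma$ meet at an angle of at least $1/k$.

These conditions do not involve $\mathbf B$. Every variable may be confounded with some of its parents, and the hidden variables may outnumber the observed ones.

A *district* is a connected component of the bipartite graph of $\boldsymbol\Gamma$, with each $e_i$ assigned to the district of $x_i$. Districts may have any size.

**Theorem 1.** *For every $k$ and $\delta$ there are a constant $C$ and an efficient algorithm with the following property. Let the model be $k$-local with $\delta$-regular sources, and let $\beta\ge1$ be a given upper bound on $\max_j\sum_i|b_{ij}|$. Then the algorithm recovers the basis to accuracy $\varepsilon$ from*

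$$n=C\,d\,(\varepsilon^{-2}+\beta^2)\log^C(d\beta/\varepsilon)$$

*samples. If every district contains a variable $x_j$ with $\operatorname{Var}x_j\le k$ or with $\sum_ib_{ij}^2\le k$, then*

$$n=C\,d\,\varepsilon^{-2}\log^C(d/\varepsilon)\tag{1}$$

*samples suffice for efficient recovery, whatever the rest of $\mathbf B$ is.*

In particular, suppose that the hidden variables connect the whole network, so that the subspace decomposition is of no help. Then (1) holds for every acyclic $\mathbf B$, because some variable has no children.

Behind Theorem 1 is a result which refers to no graph. Consider $\mathbf x=\mathbf A\mathbf s+\mathbf g$, where $\mathbf A$ is any matrix, $\mathbf g$ is an independent centered gaussian vector (possibly zero), and $\boldsymbol\Sigma$ is non-singular. Let

$$\mathbf P=\mathbf A^T\boldsymbol\Sigma^{-1}\mathbf A$$

be the covariance matrix of the best linear predictors of the sources from $\mathbf x$. We use three concepts:

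- The sources are *distinguishable* if $P_{jj}\ge\delta$ for all $j$, and $P_{jl}^2\le(1-\delta)P_{jj}P_{ll}$ for all $j\ne l$.
- Two sources are *linked* if $|P_{jl}|\ge\delta$.
- A source is *anchored* if it has absolute correlation at least $\delta$ with some $x_i$ or some $(\boldsymbol\Sigma^{-1}\mathbf x)_i$. The latter is proportional to the residual of $x_i$ regressed on the other observed variables.

**Theorem 2.** *For every $\delta$ there are a constant $C$ and an efficient algorithm with the following property. Let the sources be independent, $\delta$-regular and distinguishable, and let each be anchored or joined by a chain of links to an anchored source. Then the algorithm recovers the basis to accuracy $\varepsilon$ from the number of samples in (1).*

Theorem 2 allows hidden variables with arbitrarily many children, gaussian confounders, and feedback loops.

## 4 Model estimation

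Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\boldsymbol\iota_j$ is the $j$th coordinate vector. Constants never depend on $d$, $m$, $\beta$ or the accuracy. Sections 4.2–4.5 assume only that the sources are independent, $\delta$-regular and distinguishable. Note that then $m\le d/\delta$, since $\operatorname{tr}\mathbf P\le d$.

### 4.1 Cumulants of the sources

The $\delta$-regular laws form a weakly compact set, on which every cumulant $\kappa_q$ is continuous and hence bounded. Their cumulant generating functions are analytic on a common disc about zero, where they are bounded by $C|z|^2$.

The first lemma is the key to the method. It says that a source shared by two projections cannot be masked by the other sources, however many there are. Moreover, it can be detected by a cumulant which is only quadratic in the second projection. This turns the search for that projection into an eigenvalue problem.

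**Lemma 1.** *For all $\delta,\tau>0$ there are $Q$ and $c>0$ such that the following holds for every $m$. Let $s_1,\dots,s_m$ be $\delta$-regular. Let $a,b\in\mathbb R^m$ have norm at most $2$, and suppose $|a_j|,|b_j|\ge\tau$ for some $j$. Then*

$$\max_{3\le q\le Q}\Big|\sum_l\kappa_q(s_l)\,a_l^{q-2}b_l^2\Big|\ge c .$$

For a fixed finite set of sources, the non-vanishing of some such sum follows from the Linnik–Zinger theorem (see Kagan et al., 1973). Uniformity in $m$ leads to countably many factors. The classical result for that case (see Ramachandran, 1967) requires the exponents $\alpha_l$ below to be bounded away from zero, which we cannot assume. We therefore give a proof, following Linnik's method for $\alpha$-decompositions (Linnik and Ostrovskii, 1977).

*Proof.* Suppose not, and take a sequence of counterexamples with $Q\to\infty$ and $c\to0$. In each, let $j=1$, order the other indices by decreasing $|a_l|$, and pad with zero coefficients. Then $|a_l|\le2/\sqrt{l-1}$ for $l\ge2$.

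Pass to a subsequence along which $a_l$, $b_l$ and the law of $s_l$ converge for every $l$. For fixed $q\ge3$, the terms with $l>L$ contribute $O(L^{-1/2})$, uniformly along the sequence. The limit therefore satisfies $a_1b_1\ne0$, $a_l\to0$, $\sum b_l^2\le4$, and

$$\sum_l\kappa_q(s_l)\,a_l^{q-2}b_l^2=0\qquad\text{for all }q\ge3 .$$

Discard the indices with $a_lb_l=0$. Put $\alpha_l=b_l^2/a_l^2$, $M_l(z)=E\exp(za_ls_l)$ and $\sigma^2=\sum b_l^2$. Comparing Taylor coefficients gives, near zero,

$$\sum_l\alpha_l\log M_l(z)=\sigma^2z^2/2 .\tag{2}$$

Since $a_l\to0$, on any given closed disc all but finitely many terms are analytic and bounded by $Cb_l^2|z|^2$. So a tail of the series is analytic and bounded on that disc.

*Every $M_l$ is entire.* Let $R_l$ be the supremum of the $R$ for which $M_l$ is finite on $(-R,R)$. We have $R_l\ge\delta/|a_l|$. If some $R_l$ is finite, there is therefore a smallest one, $R=R_{l_0}$. For large $L\ge l_0$, equation (2) shows that

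$$\Psi=\sum_{l\le L}\alpha_l\log M_l$$

extends from $(-R,R)$ to a bounded analytic function on $|z|\le2R$.

For real $|t|<R$, put

$$G_l(z)=M_l(t+z)M_l(t-z)/M_l(t)^2 .$$

This is the moment generating function of the difference of two independent copies of an exponentially tilted variable. Its Taylor series is thus a series in $z^2$ with non-negative coefficients and constant term $1$. Near zero,

$$\prod_{l\le L}G_l^{\alpha_l}=e^{H},\qquad H(z)=\Psi(t+z)+\Psi(t-z)-2\Psi(t).$$

On $|z|\le R$ we have $|H|\le H_0$, with $H_0$ independent of $t$.

Let $\alpha=\min_{l\le L}\alpha_l$, take an integer $q\ge1$, and raise this identity to the power $q/\alpha$. Every exponent on the left is then at least $q$. By the binomial series, every factor has non-negative coefficients up to order $z^{2q}$. Hence the coefficient of $z^{2q}$ in $G_{l_0}$ is at most that in $e^{qH/\alpha}$. By Cauchy's estimate, the latter is at most $e^{qH_0/\alpha}R^{-2q}$.

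It follows that $G_{l_0}(z)$, and with it $M_{l_0}(t\pm z)$, is finite for real $|z|<Re^{-H_0/(2\alpha)}$. This radius does not depend on $t$. Letting $t\to\pm R$ contradicts the definition of $R$.

*The source $s_1$ is gaussian.* Now (2) holds on the whole real line, where every term is non-negative by Jensen's inequality. Hence $|M_1(z)|\le\exp(\sigma^2|z|^2/(2\alpha_1))$ for all complex $z$. Differentiating (2) gives the identity of meromorphic functions

$$\sum_l\alpha_lM_l'/M_l=\sigma^2z .$$

All residues of the terms on the left are positive and cannot cancel, so $M_1$ has no zeros. By Hadamard's theorem, $M_1$ is the exponential of a quadratic. This contradicts the regularity of $s_1$. ∎

**Lemma 2.** *For every $r$ there are $r'$ and $c>0$ such that each $\delta$-regular source has $|\kappa_q(s)|\ge c$ for some $q\in[r,r']$.*

*Proof.* Otherwise compactness yields a $\delta$-regular law whose cumulant generating function is a polynomial. By Marcinkiewicz's theorem, such a law is gaussian. ∎

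### 4.2 Estimating the cumulants

Let $\hat{\boldsymbol\Sigma}$ be the sample second-moment matrix, and put $\mathbf y=\hat{\boldsymbol\Sigma}^{-1/2}\mathbf x$. Write $\hat{\boldsymbol\Sigma}^{-1/2}\mathbf a_l=\sigma_l\mathbf v_l$, with $\sigma_l>0$ and $|\mathbf v_l|=1$. With $\hat{\boldsymbol\Sigma}$ held fixed, the cumulant tensor of $\mathbf y$ of order $q\ge3$ is

$$T_q(\mathbf z_1,\dots,\mathbf z_q)=\sum_l\kappa_{q,l}\prod_{i=1}^q\langle\mathbf z_i,\mathbf v_l\rangle,\qquad\kappa_{q,l}=\sigma_l^q\,\kappa_q(s_l).$$

We write $\mathbf z^r$ for an argument repeated $r$ times.

Our algorithms choose the arguments adaptively, so they need estimates which are accurate for all arguments at once. Ordinary sample moments do not have this property at our sample sizes (Auddy and Yuan, 2023), but clipped moments do.

**Lemma 3.** *Fix $Q$, let $0<\zeta<1/2$, and take $n=Cd\zeta^{-2}\log^C(d/\zeta)$ with $C=C(\delta,Q)$ large. With probability at least $0.99$:*

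*(a) $\|\boldsymbol\Sigma^{1/2}\hat{\boldsymbol\Sigma}^{-1}\boldsymbol\Sigma^{1/2}-\mathbf I\|\le\zeta$;*

*(b) for all $3\le q\le Q$ and all unit vectors $\mathbf z_1,\dots,\mathbf z_{q-2}$, a symmetric matrix computable in $O(nd^2)$ operations is within $\zeta$ of $T_q(\mathbf z_1,\dots,\mathbf z_{q-2},\cdot,\cdot)$ in operator norm.*

*Proof.* It suffices to obtain errors $O(\zeta)$. The vector $\boldsymbol\xi=(1,\boldsymbol\Sigma^{-1/2}\mathbf x)$ satisfies $E\boldsymbol\xi\boldsymbol\xi^T=\mathbf I$. The forms $\langle\mathbf z,\boldsymbol\xi\rangle$ with $|\mathbf z|\le2$ have uniformly exponential tails. Let $L$ be a large multiple of $\log(d/\zeta)$, let $\operatorname{cl}$ denote clipping to $[-L,L]$, and put $\zeta'=\zeta L^{-Q}$. Clipping the factors changes the expectation of a product of at most $Q$ such forms by at most $\zeta'$.

First, the sample mean of $\boldsymbol\xi\boldsymbol\xi^T$ is within $\zeta'$ of $\mathbf I$, with probability at least $0.995$. Indeed, $|\boldsymbol\xi|^2\le R=O(d\log^2n)$ outside an event of probability $n^{-4}$. Removing this event changes the mean by $O(n^{-2})$. For the truncated matrices, the matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation $t\le1$ by $2(d+1)\exp(-cnt^2/R)$. This gives (a).

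Second, the sample means of all products of at most $Q$ clipped forms are within $\zeta'$ of their expectations, outside a further event of probability $0.005$. These products are bounded by $L^Q$. By the first step, their sample and population means are $O(L^Q)$-Lipschitz in the vectors $\mathbf z$. It is therefore enough to apply Hoeffding's inequality on a net whose cardinality has logarithm $O(d\log(d/\zeta))$.

Now let $\mathbf z$ be a unit vector. By the two steps, the non-negative variable $\langle\mathbf z,\boldsymbol\xi\rangle^2-(\operatorname{cl}\langle\mathbf z,\boldsymbol\xi\rangle)^2$ has sample mean at most $3\zeta'$. Consequently, for $p\le Q-2$ and all $|\mathbf z_i|\le2$, the sample mean of

$$\Big(\prod_{i=1}^p\operatorname{cl}\langle\mathbf z_i,\boldsymbol\xi\rangle\Big)\,\boldsymbol\xi\boldsymbol\xi^T$$

is within $3\zeta'L^Q+2\zeta'\le5\zeta$ of the unclipped expectation, in operator norm.

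Since $\|\hat{\boldsymbol\Sigma}^{-1/2}\boldsymbol\Sigma^{1/2}\|\le2$, the same holds up to a constant factor for unit $\mathbf z_i$ with $(1,\mathbf y)$ in place of $\boldsymbol\xi$. These means can be computed from the data. Their blocks estimate all the scalar, vector and matrix moments in the moment–cumulant formula for $T_q(\mathbf z_1,\dots,\mathbf z_{q-2},\cdot,\cdot)$. All these moments have bounded norm, so substituting the estimates and symmetrizing gives (b). ∎

From now on we work on this event, and the argument is deterministic. We take $Q$ large enough to cover the orders used below, and $\zeta$ smaller than a suitable constant. Both choices depend only on $\delta$.

By (a), $|\sigma_j\sigma_l\langle\mathbf v_j,\mathbf v_l\rangle-P_{jl}|\le\zeta\sqrt{P_{jj}P_{ll}}$ and $\sum_l\sigma_l^2\mathbf v_l\mathbf v_l^T\preceq2\mathbf I$. With $\rho=4/\delta$ and $\theta=1-\delta/4$, this gives

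$$\delta/2\le\sigma_l^2\le2,\qquad\sum_l\langle\mathbf z,\mathbf v_l\rangle^2\le\rho|\mathbf z|^2,\qquad|\langle\mathbf v_j,\mathbf v_l\rangle|\le\theta\quad(j\ne l).\tag{3}$$

The last two conditions are those under which Ma et al. (2016, Theorem 1.5) decompose an explicitly given high-order tensor.

In each proof, $K$ bounds the $|\kappa_{q,l}|$ for the orders appearing in that proof. By (3), the multilinear form $T_q$ has norm at most $K\rho$, and Lemma 2 applies also to the $\kappa_{q,l}$.

Fix $r_0\ge3$ with $\rho\theta^{r_0-2}\le1/2$. For $r\ge r_0$ and any index set $S$, the matrix

$$\mathbf G^{(r)}_S=\big(\langle\mathbf v_j,\mathbf v_l\rangle^r\big)_{j,l\in S}$$

has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. Hence

$$\text{every row of }(\mathbf G^{(r)}_S)^{-1}\text{ has }\ell_1\text{ norm at most }2.\tag{4}$$

### 4.3 Local subspaces

We first construct the small subspace belonging to a projection $\langle\mathbf u,\mathbf y\rangle$.

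**Lemma 4.** *Fix $0<\tau<1$ and let $\zeta$ be small enough. From any unit vector $\mathbf u$ one can compute a subspace $U$, of dimension bounded in terms of $\delta$ and $\tau$, such that every $\mathbf v_j$ with $|\langle\mathbf u,\mathbf v_j\rangle|\ge\tau$ is within distance $\tau$ of $U$.*

*Proof.* Take $Q$ and $c$ from Lemma 1, with threshold $\tau\sqrt{\delta/2}$. For $3\le q\le Q$, consider

$$\mathbf N_q=T_q(\mathbf u^{q-2},\cdot,\cdot)=\sum_l\kappa_{q,l}\langle\mathbf u,\mathbf v_l\rangle^{q-2}\,\mathbf v_l\mathbf v_l^T .$$

Put $t=c/(4K\rho)$. By (3), the terms with $|\langle\mathbf u,\mathbf v_l\rangle|\le t$ sum to a matrix of norm at most $c/4$, and there are at most $\rho/t^2$ other terms. If $\zeta\le c/4$, the estimate of $\mathbf N_q$ thus has at most $\rho/t^2$ eigenvalues exceeding $c/2$ in absolute value. Let $U$ be spanned by $\mathbf u$ and the corresponding eigenvectors, for all $q$.

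If $\mathbf z$ is a unit vector orthogonal to $U$, then $|\mathbf z^T\mathbf N_q\mathbf z|\le3c/4$ for all $q$. Apply Lemma 1 with $a_l=\sigma_l\langle\mathbf u,\mathbf v_l\rangle$ and $b_l=\sigma_l\langle\mathbf z,\mathbf v_l\rangle$. It shows that $|\langle\mathbf z,\mathbf v_j\rangle|<\tau$ whenever $|\langle\mathbf u,\mathbf v_j\rangle|\ge\tau$. ∎

Next we solve the overcomplete problem inside $U$. All $m$ sources may contribute to the data in this subspace. We suppress the distant ones by keeping $\mathbf u$ as one argument of every cumulant.

**Lemma 5.** *Fix $0<\lambda,\eta<1$ and let $\zeta$ be small enough. From any unit vector $\mathbf u$ one can compute a list of boundedly many unit vectors such that:*

*(i) each of them is within $\eta$ of some $\pm\mathbf v_l$;*

*(ii) each $\mathbf v_j$ with $|\langle\mathbf u,\mathbf v_j\rangle|\ge\lambda$ is within $\eta$ of one of them.*

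*Proof.* Choose $r\ge r_0$ with $6\rho(1-\eta^2/2)^{r-2}<1/4$. Lemma 2 gives a range $\mathcal Q=[r+r_0+1,r']$ and $c>0$ such that each source has $|\kappa_{q,l}|\ge c$ for some $q\in\mathcal Q$. Put $\Lambda=2/(c\lambda)$.

We now choose a small $\tau\le\min(\lambda,\eta/3)$ and require $\zeta\le\tau$. The constants in the $O(\tau)$ terms below involve only quantities already fixed.

Let $U$ be given by Lemma 4, and let $\mathcal N$ be a $\tau$-net of its unit sphere. Put $S=\{l:|\langle\mathbf u,\mathbf v_l\rangle|\ge\tau\}$. Each $\mathbf v_l$ with $l\in S$ is within $3\tau$ of some $\mathbf t_l\in\mathcal N$.

For $q\in\mathcal Q$ and weights $\gamma\in\mathbb R^{\mathcal N}$ with $\|\gamma\|_1\le\Lambda$, define

$$p(\mathbf z)=\sum_{\mathbf t\in\mathcal N}\gamma_{\mathbf t}\,T_q(\mathbf u,\mathbf t^{q-r-1},\mathbf z^r)=\sum_l\mu_l\langle\mathbf z,\mathbf v_l\rangle^r,$$

where

$$\mu_l=\kappa_{q,l}\langle\mathbf u,\mathbf v_l\rangle\sum_{\mathbf t}\gamma_{\mathbf t}\langle\mathbf t,\mathbf v_l\rangle^{q-r-1}.$$

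By (3), $\sum_l|\mu_l|\le K\Lambda\rho$ and $\sum_{l\notin S}|\mu_l|\le K\Lambda\rho\tau$. In particular, $p$ is $O(1)$-Lipschitz on the unit sphere. Its estimate $\hat p$ has error at most $\Lambda\zeta$ there.

We accept $\mathbf z\in\mathcal N$ if some $q$ and $\gamma$ satisfy

$$\hat p(\mathbf z)\ge1/2\qquad\text{and}\qquad|\hat p|\le2\text{ on }\mathcal N .$$

For each $q$ this is a linear program of bounded size. The list consists of the accepted vectors.

For (i), let $\mathbf z$ be accepted. The constraint at $\mathbf t_j$ gives, for each $j\in S$,

$$\Big|\sum_{l\in S}\mu_l\langle\mathbf v_j,\mathbf v_l\rangle^r\Big|\le2+O(\tau)\le3 .$$

By (4), $|\mu_l|\le6$ for all $l\in S$. Therefore

$$\tfrac14\le\tfrac12-O(\tau)\le6\sum_l|\langle\mathbf z,\mathbf v_l\rangle|^r\le6\rho\max_l|\langle\mathbf z,\mathbf v_l\rangle|^{r-2}.$$

By the choice of $r$, some $|\langle\mathbf z,\mathbf v_l\rangle|$ exceeds $1-\eta^2/2$, which proves (i).

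For (ii), choose $q\in\mathcal Q$ with $|\kappa_{q,j}|\ge c$, and let $g$ be row $j$ of $(\mathbf G_S^{(q-r-1)})^{-1}$. For each $i\in S$, place the weight $g_i/(\kappa_{q,j}\langle\mathbf u,\mathbf v_j\rangle)$ on $\mathbf t_i$. By (4), $\|\gamma\|_1\le\Lambda$.

If each $\mathbf t_i$ were exactly $\mathbf v_i$, we would have $\mu_j=1$ and $\mu_l=0$ for all other $l\in S$. Moving from $\mathbf v_i$ to $\mathbf t_i$ changes $p$ by $O(\tau)$, because $T_q$ has bounded norm. Thus $\hat p(\mathbf z)=\langle\mathbf z,\mathbf v_j\rangle^r+O(\tau)$ on the unit sphere, and $\mathbf t_j$ is accepted. ∎

### 4.4 Refining the estimates

Lemma 5 will be used only at a fixed accuracy. Higher accuracy comes from a fixed-point iteration in the spirit of FastICA (Hyvärinen, 1999), modified to cancel the contributions of the other basis vectors. We change the sign of a source and of its $\mathbf v_l$ whenever convenient.

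**Lemma 6.** *There are $\eta_0>0$ and $C_0$, depending only on $\delta$, with the following property. Let $F$ be a set of sources such that $|\langle\mathbf v_j,\mathbf v_l\rangle|\le2\zeta$ for all $j\in F$ and $l\notin F$. From unit vectors within $\eta_0$ of the $\mathbf v_j$, $j\in F$, one can compute unit vectors within $C_0\zeta$ of them.*

*Proof.* Let $r=r_0$, and suppose the current estimates $\hat{\mathbf v}_j$ have errors at most $\eta$, where $\zeta\le\eta\le\eta_0$. Fix $j\in F$. By linear programming, find $\gamma\in\mathbb R^F$ with $\|\gamma\|_1\le2$ such that

$$\pi(\mathbf z)=\sum_{i\in F}\gamma_i\langle\hat{\mathbf v}_i,\mathbf z\rangle^r$$

satisfies $|\pi(\hat{\mathbf v}_l)-1_{\{l=j\}}|\le5r\eta$ for all $l\in F$. By (4), row $j$ of $(\mathbf G_F^{(r)})^{-1}$ achieves $4r\eta$, so this is possible.

It follows that $|\pi(\mathbf v_l)-1_{\{l=j\}}|\le7r\eta$ for $l\in F$. The same bound holds for $l\notin F$, since then $|\langle\hat{\mathbf v}_i,\mathbf v_l\rangle|\le3\eta$. Also, $\sum_l|\pi(\mathbf v_l)|\le2\rho$ by (3).

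Let $[3r+1,r']$ and $c$ be given by Lemma 2. For each $q$ in this range, estimate the vector

$$\sum_{i_1,i_2,i_3\in F}\gamma_{i_1}\gamma_{i_2}\gamma_{i_3}\,T_q(\hat{\mathbf v}_{i_1}^r,\hat{\mathbf v}_{i_2}^r,\hat{\mathbf v}_{i_3}^r,\hat{\mathbf v}_j^{q-3r-1},\cdot)=\sum_l\kappa_{q,l}\,\pi(\mathbf v_l)^3\langle\hat{\mathbf v}_j,\mathbf v_l\rangle^{q-3r-1}\,\mathbf v_l .$$

The estimation error is at most $8\zeta$. The terms with $l\ne j$ have total length at most $2K\rho(7r\eta)^2$. If $\eta_0$ is small, the term with $l=j$ has length at least $c/2$ for some $q$.

Take the longest estimated vector, normalize it, and choose its sign to agree with $\hat{\mathbf v}_j$. The result is within $C_1(\eta^2+\zeta)$ of $\mathbf v_j$, for a constant $C_1\ge1$. Do this for all $j\in F$. If $\eta_0\le1/(4C_1)$, each such round halves the error bound as long as $\eta\ge4C_1\zeta$. After $O(\log(1/\zeta))$ rounds we reach the claim, with $C_0=4C_1$. ∎

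### 4.5 Exploring the network

Fix $\lambda=\delta/8$ and $\eta=\min(\eta_0,\delta/8)$.

---

**Algorithm A:** Given some starting unit vectors, extends a list $\mathcal L$ of estimated basis vectors

1. Put the starting vectors in a queue.
2. Remove a vector $\mathbf u$ from the queue and apply Lemma 5 to it.
3. Go through the returned vectors in turn. Whenever one is farther than $2\eta$ from every member of $\mathcal L$ and its negative, add it to $\mathcal L$ and to the queue.
4. Return to step 2 unless the queue is empty.

---

The list is initially empty and is changed only by this algorithm. By (3), the vectors $\pm\mathbf v_j$ and $\pm\mathbf v_l$ are at least $\sqrt{\delta/2}>4\eta$ apart when $j\ne l$. So each member of $\mathcal L$ represents exactly one source, and step 3 adds a vector exactly when its source is not yet represented.

When the algorithm stops, the represented set $F$ contains every $j$ with $|\langle\mathbf u,\mathbf v_j\rangle|\ge\lambda$ for some starting vector $\mathbf u$. It is also closed under links. Indeed, linked sources have $|\langle\mathbf v_j,\mathbf v_l\rangle|\ge\delta/4$, so the representative of $j$ has absolute inner product at least $\lambda$ with $\mathbf v_l$.

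*Proof of Theorem 2.* Start Algorithm A from the $2d$ normalized vectors $\hat{\boldsymbol\Sigma}^{1/2}\boldsymbol\iota_i$ and $\hat{\boldsymbol\Sigma}^{-1/2}\boldsymbol\iota_i$. By Lemma 3(a), their inner products with $\sigma_l\mathbf v_l$ are within $O(\zeta)$ of the correlations of $s_l$ with $x_i$ and with $(\boldsymbol\Sigma^{-1}\mathbf x)_i$. So $F$ contains every anchored source, and hence every source.

Apply Lemma 6 and return $\hat{\mathbf a}_l=\hat{\boldsymbol\Sigma}^{1/2}\hat{\mathbf v}_l$. The angular errors are $O(\zeta)$, so it suffices to take $\zeta$ to be a small multiple of $\varepsilon$.

There are at most $2d+m$ calls to Lemma 5. Each needs boundedly many cumulant estimates, eigendecompositions and linear programs. A round of refinement needs $m$ linear programs of size $O(m)$ and $O(m^4)$ cumulant estimates. The orders of the cumulants affect only the constant factor in the running time, so the algorithm is efficient. ∎

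### 4.6 Passing between districts

We now return to $k$-local models. We are free to decrease $\delta$ in terms of $k$.

**Lemma 7.** *In a $k$-local model with $\delta$ small enough:*

*(a) the sources are distinguishable, and $P_{jl}=0$ for sources in different districts;*

*(b) the sources of each district are connected by links;*

*(c) if $\operatorname{Var}x_j\le k$ or $\sum_ib_{ij}^2\le k$, then the district of $x_j$ contains an anchored source.*

*Proof.* Put $\boldsymbol\Omega=\mathbf I+\boldsymbol\Gamma\boldsymbol\Gamma^T$. The absolute row and column sums of $\boldsymbol\Gamma$ are at most $k^2$, so $\mathbf I\preceq\boldsymbol\Omega\preceq(1+k^4)\mathbf I$. Since

$$\boldsymbol\Sigma^{-1}=(\mathbf I-\mathbf B)^T\boldsymbol\Omega^{-1}(\mathbf I-\mathbf B),$$

the matrix $\mathbf P$ is the Gram matrix of the columns $\mathbf p_l$ of $\boldsymbol\Omega^{-1/2}[\,\mathbf I\ \ \boldsymbol\Gamma\,]$. In particular, it does not depend on $\mathbf B$.

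(a) The lengths and pairwise angles of the columns of $[\,\mathbf I\ \ \boldsymbol\Gamma\,]$ are bounded below in terms of $k$. Here we use that each column of $\boldsymbol\Gamma$ has two entries of size at least $1/k$. The bounds on $\boldsymbol\Omega$ transfer this property to the $\mathbf p_l$. Finally, $\boldsymbol\Omega$ is block diagonal over the districts.

(b) Let $h$ be a hidden variable, so that $\mathbf p_h=\sum_i\Gamma_{ih}\mathbf p_i$. Let $J$ be the set of its children $i$ for which $e_i$ is not joined to $h$ by links, and suppose $J$ is non-empty. The vector

$$\sum_{i\in J}\Gamma_{ih}\mathbf p_i=\mathbf p_h-\sum_{i\notin J}\Gamma_{ih}\mathbf p_i$$

has squared length at least $k^{-2}/(1+k^4)$. No source on the left is linked to one appearing on the right, so the inner product of the two sides is at most $\delta k^2(1+k^2)$. For small $\delta$ this is a contradiction.

(c) In the first case, $e_j$ has correlation at least $k^{-1/2}$ with $x_j$. In the second, $(\boldsymbol\Sigma^{-1}\mathbf x)_j$ has variance at most $1+k$. It has covariance $1$ with

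$$((\mathbf I-\mathbf B)\mathbf x)_j=e_j+(\boldsymbol\Gamma\mathbf h)_j ,$$

whose coefficients have absolute sum at most $1+k^2$. So one of these sources has absolute correlation at least $(1+k^2)^{-1}(1+k)^{-1/2}$ with it. ∎

The second statement of Theorem 1 now follows from Theorem 2. For the first, we use acyclicity to enter districts which have no anchor. The tool is the square-root lasso (Belloni et al., 2011). Put $\zeta_1=(C_0+2)\zeta$.

---

**Algorithm B:** Given data from a $k$-local model, returns an estimate of the whole basis

1. Start with an empty list $\mathcal L$.
2. Refine a copy of $\mathcal L$ by Lemma 6, obtaining vectors $\hat{\mathbf v}_l$.
3. For each observed variable $j$, put $\mathbf f=\hat{\boldsymbol\Sigma}^{-1/2}\boldsymbol\iota_j$ and minimize
$$\Big|\mathbf f-\sum_l\gamma_l\hat{\mathbf v}_l\Big|+10\,\zeta_1\|\gamma\|_1$$
over $\gamma$. Keep the normalized residual if the residual is non-zero.
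4. Run Algorithm A from these residuals. If $\mathcal L$ has grown, go to step 2. Otherwise return the vectors $\hat{\boldsymbol\Sigma}^{1/2}\hat{\mathbf v}_l$.

---

*Proof of Theorem 1.* Let $\zeta$ be a small multiple of $\min(\varepsilon,1/\beta)$. At step 2, the represented set $F$ is closed under links, so by Lemma 7 it is a union of districts. Hence $|\langle\mathbf v_l,\mathbf v_j\rangle|\le2\zeta$ for $l\in F$ and $j\notin F$, and Lemma 6 applies. For such $l$ and $j$, the three quantities

$$|\hat{\mathbf v}_l-\mathbf v_l|,\qquad|\langle\mathbf v_l,\mathbf v_j\rangle|,\qquad|\langle\hat{\mathbf v}_l,\mathbf v_j\rangle|$$

are all at most $\zeta_1$.

Suppose that some district is missing. Let $j$ be the last variable in the causal order with $e_j\notin F$. The disturbances of all its children are in $F$. The identity $\boldsymbol\iota_j=\mathbf a_j-\sum_ib_{ij}\mathbf a_i$ then shows that, up to scale,

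$$\mathbf f=\mathbf v_j+\sum_{l\in F}\gamma_l^*\mathbf v_l,\qquad\|\gamma^*\|_1\le2\beta/\sqrt\delta .$$

The scale does not affect the normalized residual in step 3. By the choice of $\zeta$, we have $\zeta_1\|\gamma^*\|_1\le1/20$.

The objective at $\gamma^*$ is at most $1+11\zeta_1\|\gamma^*\|_1<2$. So the minimizer $\gamma$ and its residual $\mathbf r$ satisfy $|\mathbf r|\le2$ and $\zeta_1\|\gamma\|_1\le1/5$. Consequently,

$$\langle\mathbf r,\mathbf v_j\rangle\ge1-\zeta_1\|\gamma^*\|_1-\zeta_1\|\gamma\|_1\ge3/4 .$$

The normalized residual thus has inner product at least $3/8>\lambda$ with $\mathbf v_j$, and step 4 adds the district of $x_j$.

After at most $d$ passes all sources are represented, and the next pass returns them with errors $O(\zeta)$. Each pass is efficient, as in the proof of Theorem 2. Lemma 3 gives the stated sample size. ∎

### 4.7 From the basis to the causal models

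So far we have not used *stability*, the assumption that effects along different paths do not cancel. It enters only when the basis is converted into causal models.

Suppose the model is stable, and every non-zero correlation between a source and an observed variable is at least $\omega$ in absolute value. Our estimates satisfy

$$|\hat A_{il}-A_{il}/\sigma_l|\le C_0\,\zeta\,\hat\Sigma_{ii}^{1/2}.$$

If $\zeta$ is at most a small multiple of $\omega$, thresholding therefore finds the zeros of $\mathbf A$ exactly.

The observationally equivalent stable canonical models are then obtained as follows (Hoyer et al., 2006; Salehkaleybar et al., 2020). For each variable $j$, choose as the column of $e_j$ any column $l$ whose support is smallest among those containing $j$. The total effect of $x_j$ on $x_i$ is then $A_{il}/A_{jl}$. We thus obtain the entire set of equivalent models, described by $d$ lists of choices. Every standardized total effect in every one of these models is estimated with error $O(\zeta/\omega^2)$.

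## 5 Lower bounds

The sample size (1) is needed, up to logarithmic factors, even when there are no hidden variables and the causal order and the distributions are known.

**Proposition 3.** *Let $k\ge2$ and $\varepsilon\le1/40$, and let $\delta$ be small enough that the standardized logistic law is $\delta$-regular. Any estimator which recovers the basis to accuracy $\varepsilon$ in all models covered by the second statement of Theorem 1 needs $n\ge cd/\varepsilon^2$, for an absolute constant $c>0$.*

*Proof.* Take $x_1=e_1$ and $x_i=b_ix_1+e_i$ for $i\ge2$, with logistic disturbances. Let $\mathbf b$ range over a maximal $10\varepsilon$-separated subset of the ball of radius $40\varepsilon$. This set has at least $4^{d-1}$ points, and all variances are at most $2$.

The logistic log-density has a bounded second derivative. So the Kullback–Leibler divergence between two of these models is $O(\varepsilon^2)$ per sample.

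Here $\boldsymbol\Sigma^{-1/2}$ equals $\mathbf I-\mathbf B$ up to an orthogonal map. An output which is correct for $\mathbf b$ therefore contains a multiple of $(1,\mathbf b+\mathbf z)$ with $|\mathbf z|\le2\varepsilon$. Under another $\mathbf b'$, this vector is whitened to $(1,\mathbf b+\mathbf z-\mathbf b')$, whose second block has length between $8\varepsilon$ and $82\varepsilon$. It is then not within angle $\varepsilon$ of any coordinate axis. So no output is correct for two of the models, and Fano's inequality gives the claim. ∎

The anchors in Theorem 2, and the term $\beta^2$ in Theorem 1, matter only for computation. Starting Algorithm A from a $1/2$-net of the whole sphere achieves (1) without them, in exponential time.

There is evidence that efficient algorithms cannot do without anchors. Let $\mathbf z$ be standard gaussian except along one unknown direction, where its law shares $r$ moments with the gaussian and has finite $\chi^2$-divergence from it. Diakonikolas et al. (2017) show that a statistical query algorithm for finding this direction needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(r)}$. Adding independent disturbances, $\mathbf x=\mathbf e+\mathbf z$, cannot make the problem easier. For a regular law and a direction away from the coordinate axes, this model meets the other conditions of Theorem 2, with $\delta$ depending on $r$.

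## 6 Future work

The constants in our theorems come from the compactness arguments in Lemmas 1 and 2. They are not explicit, and the nets in Lemma 5 make them very large. The theorems therefore describe how the problem scales with the size of the network, and they do not yet give a practical procedure. A natural next step is to replace the net by a standard low-dimensional ICA method and to test the result on data.

Three theoretical questions remain. The proof of Lemma 1 uses exponential tails, and we do not know whether it holds for heavier ones. We do not know whether efficient algorithms need the term $d\beta^2$. Finally, we have treated the smallest hidden connection strength and the smallest angle between hidden variables as constants, and the correct dependence on them is open.

## 7 Conclusions

We have shown that local confounding makes large latent variable LiNGAM models tractable, even when the confounders overlap and the data has no small independent subspaces. The number of hidden variables and the whole overcomplete basis can be found in polynomial time of fixed degree, without knowing the disturbance distributions. When each district has an anchor, the sample size has, up to logarithmic factors, the same optimal order as in a model with no hidden variables.
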